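\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[footnotesize]{caption}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\os}{\overline{\sigma}}

\begin{document}

\title{A direct count of the minimal teaching sets\\ of two-dimensional threshold functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alekseyev, Basova and Zolotykh counted the threshold functions on a rectangular grid whose minimal teaching set has $3$ points, and those for which it has $4$. Their proof relies on an earlier theorem that no other size occurs. We give a short self-contained proof in which that theorem and the count come from one observation about the coordinatewise minimum of two vectors. We also recover the exact average size, its limit $7/2$, and the refined formulae for the sets of size $3$.
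\end{abstract}

\section{Introduction}

A \emph{threshold function} on the $m\times n$ grid takes the value $1$ on one side of some line and the value $0$ at the remaining grid points. A set of points is \emph{teaching} for such a function $g$ if no other threshold function agrees with $g$ on this set.

Each $g$ has a unique minimal teaching set $T(g)$ \cite{ABS,SZ}, and $|T(g)|\in\{3,4\}$ when $m,n\ge2$ \cite{SZ,Z}. Alekseyev, Basova and Zolotykh \cite{ABZ} found how often each size occurs. They first compute the average of $|T(g)|$ by double counting, using the known numbers of threshold functions \cite{KLB} and of lines spanned by the grid \cite{M,HM12}. They then invoke $|T(g)|\in\{3,4\}$ and solve two linear equations. Their refinement for size $3$ needs, in addition, the enumeration of unstable functions in \cite{A}.

Here we count the functions with $|T(g)|=3$ directly and assume none of these results. A single lemma (Lemma~\ref{lem:min}) gives both the bound $|T(g)|\le4$ and the count. The lines spanned by the grid are never enumerated, and the average becomes a corollary. The proof also explains the answer: each ordered triple of consecutive collinear grid points accounts for two functions with $|T(g)|=3$, and so does each corner.

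We remark that several ingredients are known, although we prove all of them. Lemma~\ref{lem:ess} is standard (see \cite{ABS,SZ}, and \cite{An} for a recent account). The description of functions by sectors comes from \cite[Theorem~7]{ABZ}. Lemma~\ref{lem:ends} is a form of the correspondence of Koplowitz, Lindenbaum and Bruckstein \cite{KLB} (see also \cite[Section~3]{ZZ}). The closest precursor of our count is Alekseyev's paper \cite{A}. Its Lemma~18 counts unstable functions at a point by the lines meeting the grid on both sides of that point, and its Lemma~10, proved by a case analysis, is essentially our Lemma~\ref{lem:min}. Reflection in a grid point is also a familiar tool in this area \cite{CZ}. Our contribution is the proof of Lemma~\ref{lem:min} by a coordinatewise minimum, and the short passage from it to the whole theorem. We have not been able to consult the proofs in \cite{SZ,Z}.

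\section{Preliminary definitions and estimates}

Throughout, $m,n\ge2$, $E_m=\{0,\dots,m-1\}$ and $G=E_m\times E_n$. An affine function $\varphi$ on the plane \emph{represents} $g\colon G\to\{0,1\}$ if $g(x)=1$ exactly when $\varphi(x)>0$. The functions that have a representation are the threshold functions, and $t(m,n)$ is their number. The points where $g$ equals $0$ and $1$ are its \emph{zeros} and \emph{ones}. Subtracting a small constant, we can make $\varphi$ nonzero everywhere on $G$. Then $-\varphi$ represents $1-g$.

As in \cite{ABZ}, put
$$
f_q=f_q(m,n)=\sum_{\substack{|i|<m,\ |j|<n\\ \gcd(i,j)=q}}(m-|i|)(n-|j|).
$$
An integer vector is \emph{primitive} if its coordinates are coprime. The summand above counts the ordered pairs of grid points with difference $(i,j)$. Hence, with $p\in G$ and $d$ primitive,
\begin{equation}\label{eq:f}
f_1=\#\{(p,d):\ p+d\in G\},\qquad
f_2=\#\{(p,d):\ p+d\in G,\ p-d\in G\}.
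\end{equation}
We shall often use that $p\in G$ and $p+kd\in G$, with $k\ge1$, imply $p+d\in G$.

The next estimate is due to Haukkanen and Merikoski \cite{HM13}. It plays no part in the exact formulae, and we include a proof only for completeness.

\begin{lemma}\label{lem:asym}
For $q\in\{1,2\}$ and $m\le n$, we have $f_q=\dfrac{6}{\pi^2q^2}\,m^2n^2+O(mn^2)$.
\end{lemma}

\begin{proof}
Let $S_m(k)=\sum_{|i|<m,\ k\mid i}(m-|i|)$. Summing the progression gives $S_m(k)=m^2/k+\rho(1-\rho/k)=m^2/k+O(k)$, where $\rho=m\bmod k$. Also, $S_m(k)=m$ for $k\ge m$. By M\"obius inversion,
$$
f_q=\sum_{qr<n}\mu(r)\bigl(S_m(qr)S_n(qr)-mn\bigr)
=\frac{m^2n^2}{q^2}\sum_{qr<m}\frac{\mu(r)}{r^2}+\frac{mn^2}{q}\sum_{m\le qr<n}\frac{\mu(r)}{r}+O(mn^2),
$$
since each term has error $O(n^2)$ when $qr<m$ and $O(mn)$ otherwise. The first sum on the right is $6/\pi^2+O(1/m)$. The second is bounded, because $|\sum_{r\le x}\mu(r)/r|\le1$ for all $x$ \cite[Theorem~3.13]{Ap}.
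\end{proof}

\section{Cardinality of minimal teaching sets}

Call $p\in G$ \emph{essential} for $g$ if some affine function vanishes at $p$, is positive at all other ones of $g$, and is negative at all other zeros of $g$. The functions $g$ and $1-g$ have the same essential points. For a constant function these are the four corners of $G$.

\begin{lemma}\label{lem:ess}
The essential points of a threshold function $g$ form its unique minimal teaching set $T(g)$, and $|T(g)|\ge3$.
\end{lemma}

\begin{proof}
If $p$ is essential, add to the affine function in the definition a small constant of suitable sign. The result represents a function that differs from $g$ only at $p$. So every teaching set contains $p$.

Conversely, let $\varphi$ and $\psi$, both nonzero everywhere on $G$, represent $g$ and some $h\ne g$. After a small generic change of $\psi$, the ratio $\psi/\varphi$ attains its least value $\lambda$ on $G$ at a single point $p$. Since $h\ne g$, we have $\lambda<0$, so $h(p)\ne g(p)$. The function $\psi-\lambda\varphi$ vanishes at $p$ and has the sign of $\varphi$ on the rest of $G$, so $p$ is essential. Thus the essential points form a teaching set.

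Finally, given two grid points, take an affine $\chi$ that vanishes at both but not on all of $G$. For a suitable constant $c$, the function represented by $\varphi+c\chi$ differs from $g$ but agrees with it at both points.
\end{proof}

For $p\in G$, let $D(p)$ be the set of primitive vectors $d$ with $p+d\in G$ or $p-d\in G$. These vectors cut the circle of directions into open arcs $(a,b)$, where $b\in D(p)$ is the counterclockwise successor of $a\in D(p)$. We call these arcs the \emph{sectors at $p$}. Each lies in a coordinate quadrant, since $D(p)$ contains $(\pm1,0)$ and $(0,\pm1)$.

An affine function vanishing at $p$ has the form $x\mapsto\det(e,x-p)$. It vanishes nowhere else on $G$ exactly when $e$ points into a sector at $p$. In that case the function it represents determines, and is determined by, the signs of $\det(e,d)$ for $d\in D(p)$, that is, the sector. So \emph{the sectors at $p$ correspond bijectively to the threshold functions having $p$ as an essential zero}. We may therefore speak of the sectors of $g$: there is one at each essential zero.

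Call a sector $(a,b)$ at $p$ \emph{first} if $p-a\in G$, and \emph{last} if $p+b\in G$. In either case the indicated point is a one, so the corresponding function is not constant.

\begin{lemma}\label{lem:ends}
A non-constant threshold function $g$ has exactly one first sector and exactly one last sector, which may coincide.
\end{lemma}

\begin{proof}
Let $I$ be the set of directions $e$ such that $\det(e,x)<\det(e,y)$ for all zeros $x$ and ones $y$. It is a nonempty intersection of finitely many open half-circles, hence an open arc. A direction $e$ lies in a sector of $g$ at $p$ if and only if $e\in I$ and $p$ is the unique zero maximizing $\det(e,\cdot)$. Ties occur for only finitely many directions. So the sectors of $g$ are disjoint subarcs of $I$ covering all but finitely many of its points. Exactly one of them, $(a,b)$, has $b\notin I$, and exactly one has $a\notin I$.

For any sector $(a,b)$ of $g$ at $p$, continuity gives $\det(b,x)\le\det(b,p)\le\det(b,y)$ for all zeros $x$ and ones $y$. Hence $b\notin I$ if and only if the line $p+\mathbb{R}b$ contains a one. The ones on this line are the grid points $p+kb$ with $k\ge1$. Thus $b\notin I$ if and only if $p+b\in G$. In the same way, $a\notin I$ if and only if $p-a\in G$.
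\end{proof}

The key step is that there is no room for a sector between the first and the last.

\begin{lemma}\label{lem:min}
Every sector of a non-constant threshold function is first or last.
\end{lemma}

\begin{proof}
Let $(a,b)$ be a sector at $p$ with $p-a\notin G$ and $p+b\notin G$. Then $p+a\in G$ and $p-b\in G$. Rotating the plane by a multiple of a right angle, we may assume that $a$ and $b$ have nonnegative coordinates. Put
$$
w=\bigl(\min(a_1,b_1),\ \min(a_2,b_2)\bigr).
$$
Since the grid is rectangular, it contains both $p+w$ and $p-w$ (Fig.~\ref{fig:min}). Since $b$ is steeper than $a$, either $w\in\{a,b\}$, or $w=(b_1,a_2)$ with $b_1<a_1$ and $a_2<b_2$. In each case $w$ lies in the closed angle between $a$ and $b$.

If $w\ne0$, the primitive vector $d$ in its direction has $p+d\in G$ and $p-d\in G$. Then $d$ belongs to $D(p)$, differs from $a$ and $b$, and lies between them, which is impossible. So $w=0$, that is, $a=(1,0)$ and $b=(0,1)$. Now $p-a\notin G$ and $p+b\notin G$ say that $p$ is the upper left corner. Hence $\det(a+b,x-p)\le0$ on $G$, and the function of this sector is identically zero.
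\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[gray!25] (0,0) rectangle (3,1);
\fill[gray!25] (-1,-2) rectangle (0,0);
\foreach \x in {-1,...,3} \foreach \y in {-2,...,1} \fill (\x,\y) circle (0.8pt);
\draw (-1.8,-0.6)--(3.45,1.15);
\draw (-1.15,-2.3)--(0.85,1.7);
\draw[dashed] (-1,-1)--(1,1);
\foreach \x/\y in {0/0,3/1,-1/-2,1/1,-1/-1} \fill (\x,\y) circle (2.2pt);
\node[below right] at (0,0) {$p$};
\node[above] at (3,1.1) {$p+a$};
\node[left] at (-1.1,-2) {$p-b$};
\node[above right] at (0.9,1) {$p+w$};
\node[left] at (-1.1,-1.1) {$p-w$};
\end{tikzpicture}
\caption{If $p+a$ and $p-b$ are grid points, then so are all integer points of the shaded boxes, including $p+w$ and $p-w$.}
\label{fig:min}
\end{figure}

Let $t_\kappa(m,n)$ be the number of threshold functions with $|T(g)|=\kappa$.

\begin{theorem}\label{th:main}
Every threshold function on $G$ has $|T(g)|\in\{3,4\}$. Moreover, $t(m,n)=f_1+2$ and
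$$
t_3(m,n)=2f_2+8,\qquad t_4(m,n)=f_1-2f_2-6.
$$
\end{theorem}

\begin{proof}
The two constants have $|T(g)|=4$. By Lemmas~\ref{lem:ends} and~\ref{lem:min}, any other $g$ has one or two essential zeros. Passing to $1-g$, we see that it also has one or two essential ones. As $|T(g)|\ge3$, we get $|T(g)|\in\{3,4\}$ and $t_3(m,n)=2N$, where $N$ is the number of functions with a single essential zero. By the same two lemmas, $N$ is the number of sectors that are both first and last.

We count these sectors at a fixed $p$. Call $d\in D(p)$ \emph{two-sided} if $p+d\in G$ and $p-d\in G$. Any other $d\in D(p)$ disqualifies exactly one sector: if $p-d\notin G$, the sector beginning at $d$ is not first, and if $p+d\notin G$, the sector ending at $d$ is not last. By Lemma~\ref{lem:min}, the sectors disqualified twice are exactly those of the zero function, one at each corner. There are as many sectors at $p$ as vectors in $D(p)$. So the number of sectors that remain is the number of two-sided vectors, plus one if $p$ is a corner. Summing over $p$ and using \eqref{eq:f}, we obtain
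\begin{equation}\label{eq:N}
N=f_2+4.
\end{equation}

Finally, a last sector is specified by a point $p\in G$ and a primitive $b$ with $p+b\in G$. By Lemma~\ref{lem:ends} and \eqref{eq:f}, there are therefore $f_1$ non-constant functions, and $t_4(m,n)=f_1+2-t_3(m,n)$.
\end{proof}

The average of $|T(g)|$ over all threshold functions is $\os(m,n)=4-t_3(m,n)/t(m,n)$. Theorem~\ref{th:main} and Lemma~\ref{lem:asym} thus give the following.

\begin{corollary}
We have
$$
\os(m,n)=\frac{4f_1-2f_2}{f_1+2},
$$
and $\os(m,n)=\frac72+O\bigl(\frac1m\bigr)$ for $m\le n$.
\end{corollary}

\section{Minimal teaching sets with three points}

For $\nu\in\{0,1\}$ and $\kappa\in\{1,2\}$, let $u_{\nu,\kappa}$ count the threshold functions with $g(0,0)=\nu$ for which $T(g)$ has three points, exactly $\kappa$ of them zeros. Let $s$ be the number of coprime pairs $(i,j)$ with $0<i<m$ and $0<j<n$. In \cite[Theorem~11]{ABZ} the numbers $u_{\nu,\kappa}$ are derived from the value of $u_{0,1}$ found in \cite{A}, and are written in terms of $2f_1(\frac m2,\frac n2)=\frac12f_2(m,n)$. We obtain them by pairing opposite sectors.

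\begin{theorem}
We have
$$
u_{0,1}=u_{1,2}=\tfrac12f_2+2-s,\qquad u_{1,1}=u_{0,2}=\tfrac12f_2+2+s.
$$
For $m\le n$, each of these numbers is $\frac{3}{4\pi^2}m^2n^2+O(mn^2)$.
\end{theorem}

\begin{proof}
The map $g\mapsto1-g$ shows that $u_{\nu,\kappa}=u_{1-\nu,3-\kappa}$, and that $\frac12f_1$ non-constant functions have $g(0,0)=\nu$. Of these, $u_{\nu,1}$ have one sector and the rest have two. Including the constants, the functions with $g(0,0)=0$ have $f_1-u_{0,1}+4$ sectors in all, and those with $g(0,0)=1$ have $f_1-u_{1,1}$.

At $p\ne(0,0)$, the sectors $(a,b)$ and $(-a,-b)$ give opposite values of $g(0,0)$. At $p=(0,0)$, all $|D(p)|=2s+4$ sectors give the value $0$. So the first total exceeds the second by $2s+4$, that is, $u_{1,1}-u_{0,1}=2s$. By \eqref{eq:N}, $u_{1,1}+u_{0,1}=f_2+4$, and the formulae follow. The asymptotics follows from Lemma~\ref{lem:asym} and $s<mn$.
\end{proof}

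\end{document}
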